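# Convergence criteria and exact rates for cooperative data-driven distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cherukuri and Cortés proposed a saddle-point dynamics by which a network of agents solves a Wasserstein distributionally robust problem without sharing samples. Their convergence theorem needs a differentiable objective, a min-max interchange condition and a saddle point interior to the projection set, and it gives no rate. We strengthen this theorem without modifying the dynamics. We remove the first two hypotheses and determine the exact worst-case rate of convergence to interior saddle points. For objectives with $\alpha$-Hölder gradient, the robust cost of each agent's current decision converges as $t^{-\sigma}$, where $\sigma=\min\{1,1/((1-\alpha)(2-\alpha))\}$. We then drop interiority. For least squares, the dynamics always converges. For continuously differentiable convex-concave objectives, we give a necessary and sufficient condition for convergence. It holds, in particular, whenever two agents have different numbers of samples.

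## I. Introduction

Distributionally robust optimization (DRO) turns a small dataset into a decision with an out-of-sample guarantee. When the data is spread over a network, the dynamics of Cherukuri and Cortés [1] lets the agents compute this decision by local communication. Two questions are left open there. The first is how good an agent's decision is when the algorithm is stopped. The second is what happens when the optimizer lies on the boundary of the projection set, as it does in regression with few samples and a small radius. We address both.

*Literature review:* Wasserstein DRO and its dual formulation are developed in [2]–[4]. The result we improve is [1, Theorem VI.2]. That paper conjectures a nonsmooth extension [1, Remark VI.3] and lists the convergence rate as future work. Later distributed methods use different algorithms, based on semi-infinite programming [5] or on penalized federated formulations [6].

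For general saddle-point dynamics, Goebel [7] treats nonsmooth functions through monotone operators, and [8], [9] give sufficient conditions for convergence without strict convexity. Holding and Lestas [10] show that, for twice differentiable functions, limiting trajectories obey linear equations on a face of the domain. Niederländer [11] proves an $O(1/t)$ rate for time averages, and last-iterate rates under strong convexity. Last-iterate rates for merely convex problems are obtained in [12] by changing the dynamics. For Douglas–Rachford splitting, Davis and Yin [13] prove rates $o(k^{-1/2})$ in the nonsmooth case and, with suitable stepsizes, $o(1/k)$ in the smooth case. These results give no last-iterate rate for the dynamics of [1], whose Lagrangian has nonlinear coupling and is neither strongly convex nor strongly concave.

*Statement of contributions:* Our starting point is an extension of [1, Theorem VI.2] to locally Lipschitz objectives, without the interchange condition (Theorem IV.3). It confirms the conjecture of [1] by the method of [7].

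Our first main contribution is the exact last-iterate rate (Theorems V.2 and VI.1). For Hölder exponent $\alpha\in[0,1]$, disagreement decays as $t^{-\gamma}$ and suboptimality as $t^{-\sigma}$, where
$$
\gamma=\min\Big\{1,\frac1{2(1-\alpha)}\Big\},\qquad \sigma=\min\Big\{1,\frac1{(1-\alpha)(2-\alpha)}\Big\}. \tag{1}
$$
The rate $1/t$ is thus reached exactly at $\alpha=1/2$ for disagreement and at $\alpha=(3-\sqrt5)/2$ for suboptimality. No strong convexity or error bound is assumed.

Our second main contribution concerns the boundary. We characterize convergence for continuously differentiable convex-concave objectives (Theorem VII.1) and prove it unconditionally for least squares (Theorem VII.4).

The proofs borrow the Lagrangian energy balance used in [11], the suffix averaging of Shamir and Zhang [14], and the use of nearly parallel subspaces to build slow examples [13]. The boundary analysis is in the spirit of [10].

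## II. Preliminaries

This section collects notation and the classical results we use.

*1) Notation:* Norms are Euclidean. We write $N_Y$, $\iota_Y$ and $\operatorname{ri}Y$ for the normal cone, indicator function and relative interior of a convex set $Y$. The symbol $\partial$ denotes the subdifferential of a convex function or the superdifferential of a concave one. We set $u_+=\max\{u,0\}$, $0^0=1$ and $1/0=\infty$.

*2) Convex analysis:* Let $Y$ be closed and convex, and let $K$ be continuous and convex-concave on $Y\times\mathbb R^p$. The operator $\partial_y(K+\iota_Y)\times(-\partial_\zeta K)$ is maximal monotone, and its zeros are the saddle points of $K$ [15, Corollary 37.5.2]. If $K(y^0,\cdot)$ is strongly concave for some $y^0\in\operatorname{ri}Y$, then $\inf_y\sup_\zeta K=\sup_\zeta\inf_yK$ [15, Theorem 37.3]. The last supremum is attained, because $\inf_yK$ is upper semicontinuous and at most $K(y^0,\cdot)$.

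*3) Monotone dynamical systems:* Let $A$ be maximal monotone on a Euclidean space. From each point of its domain, $\dot z\in-A(z)$ has a unique trajectory, which is Lipschitz. Its right derivative, also written $\dot z$, satisfies the inclusion at all times, is right continuous and has nonincreasing norm. The distance between two trajectories is nonincreasing [16, Theorem 3.1].

If $A$ has a zero, each omega-limit set is nonempty, compact and invariant. The trajectories in it, which we call *limit trajectories*, are almost periodic and keep a constant distance from each zero [17, Theorem 1].

An almost periodic function $\phi$ has a mean $\overline\phi=\lim_{T\to\infty}T^{-1}\int_0^T\phi$. If $\phi\ge0$ and $\overline\phi=0$, then $\phi\equiv0$. Applying this to supporting functionals shows that the mean of a vector-valued almost periodic function lies in the relative interior of the convex hull of its range.

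## III. Problem statement

Consider $n$ agents on a connected undirected weighted graph with Laplacian $\mathsf L$. Agent $i$ holds the $N_i\ge1$ samples $\hat\xi^k\in\mathbb R^m$, $k\in\mathcal K_i$, and $N=\sum_iN_i$. The objective $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and convex in its first argument. Given $\epsilon>0$, the agents minimize
$$
J(x)=\inf_{\lambda\ge0}\Big\{\lambda\epsilon^2+\frac1N\sum_{k=1}^N\sup_{\xi}\big(f(x,\xi)-\lambda\|\xi-\hat\xi^k\|^2\big)\Big\}.
$$
This convex function is the worst expected cost over the 2-Wasserstein ball of radius $\epsilon$ around the empirical distribution [3]. Its infimum is denoted $J^*$, or $J^*(\epsilon)$ when the radius varies.

For $\boldsymbol\xi=(\xi^1;\dots;\xi^N)$, let $b(\boldsymbol\xi)=\frac1N\sum_k\|\xi^k-\hat\xi^k\|^2$. The definition of $J$ gives
$$
J(x)\ge\frac1N\sum_kf(x,\xi^k)\quad\text{whenever } b(\boldsymbol\xi)\le\epsilon^2. \tag{2}
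$$

Agent $i$ maintains $y^i=(x^i;\lambda^i)$, multipliers $w^i=(\eta^i;\nu^i)$, and $\xi^k$ for $k\in\mathcal K_i$. Stack these into $y$, $w$, $\boldsymbol\xi$, and put $\zeta=(w,\boldsymbol\xi)$, $z=(y,\zeta)$ and $L=\mathsf L\otimes I_{d+1}$. Define
$$
\Phi(y,\boldsymbol\xi)=\sum_{i=1}^n\Big[\frac{\epsilon^2\lambda^i}n+\frac1N\sum_{k\in\mathcal K_i}\big(f(x^i,\xi^k)-\lambda^i\|\xi^k-\hat\xi^k\|^2\big)\Big],
$$
$$
F(y)=\sup_{\boldsymbol\xi}\Phi(y,\boldsymbol\xi),\qquad \mathcal L(y,\zeta)=\Phi(y,\boldsymbol\xi)+w^\top Ly+\tfrac12y^\top Ly .
$$
An *optimizer* is a point $y=\mathbf 1_n\otimes(x;\lambda)$ with $\lambda\ge0$ and $F(y)=J^*$. The following holds throughout.

**Assumption III.1** *(Projection set):* The set $\mathcal C\subset(\mathbb R^d\times\mathbb R_{\ge0})^n$ is closed and convex, contains an optimizer, and has an interior point in $\ker L$. For each $y\in\mathcal C$, the function $\Phi(y,\cdot)$ is concave. •

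The hypotheses of [1, Theorem VI.2] imply this assumption. Saddle points of $\mathcal L$ are always taken with $y$ ranging over $\mathcal C$. We study
$$
\dot y\in-\partial_y\Phi(y,\boldsymbol\xi)-Lw-Ly-N_{\mathcal C}(y),\qquad \dot w=Ly,\qquad \dot{\boldsymbol\xi}\in\partial_{\boldsymbol\xi}\Phi(y,\boldsymbol\xi). \tag{3}
$$
By Section II, there is a unique trajectory from each point with $y\in\mathcal C$. For continuously differentiable $f$, (3) is the distributed projected dynamics of [1].

## IV. Saddle points and convergence analysis

We first show that no interchange condition is needed.

**Lemma IV.1** *(Existence of saddle points):* Every optimizer in $\mathcal C$ is the $y$-component of a saddle point of $\mathcal L$, and conversely. The saddle value is $J^*$.

*Proof.* Suppose that lowering every $\lambda^i$ by $s>0$ takes $y$ to $y'\in\mathcal C$. Then
$$
\Phi(y,\cdot)=\Phi(y',\cdot)+s\epsilon^2-sb\quad\text{is } (2s/N)\text{-strongly concave}. \tag{4}
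$$
So the minimax theorem of Section II applies to $\Phi$ with $Y=\mathcal C\cap\ker L$. It gives $\boldsymbol\xi^*$ with $\Phi(\cdot,\boldsymbol\xi^*)\ge J^*$ on $Y$.

Let $y^*\in\mathcal C$ be an optimizer. Since $F(y^*)=J^*$, the point $\boldsymbol\xi^*$ maximizes $\Phi(y^*,\cdot)$, and $y^*$ minimizes $\Phi(\cdot,\boldsymbol\xi^*)+\iota_{\mathcal C}$ over $\ker L$. As $\ker L$ meets $\operatorname{int}\mathcal C$, the sum rule gives a subgradient of this function at $y^*$ of the form $-Lw^*$. Thus $(y^*,w^*,\boldsymbol\xi^*)$ is a saddle point with value $J^*$.

Conversely, any saddle point has $\sup_\zeta\mathcal L(y^*,\zeta)=J^*$. This forces $Ly^*=0$ and $F(y^*)=J^*$. ∎

Along a trajectory, convexity and concavity give, for all $y'\in\mathcal C$ and all $\zeta'$,
$$
\langle\dot y,y-y'\rangle\le\mathcal L(y',\zeta)-\mathcal L(y,\zeta)-\tfrac12(y-y')^\top L(y-y'), \tag{5}
$$
$$
\langle\dot\zeta,\zeta-\zeta'\rangle\le\mathcal L(y,\zeta)-\mathcal L(y,\zeta'). \tag{6}
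$$

**Lemma IV.2** *(Properties of limit trajectories):* Let $z$ be a limit trajectory of (3).

1. $Ly\equiv0$, $w$ is constant, and $\Phi(y(t),\boldsymbol\xi^*)=J^*=\Phi(y^*,\boldsymbol\xi(t))$ for every saddle point $z^*$.
2. The mean $\overline z$ is a saddle point, and $\overline{\Phi(y,\boldsymbol\xi')}\le J^*$ for every fixed $\boldsymbol\xi'$.
3. If $y$ or $\boldsymbol\xi$ is constant, then $z$ is constant. Any trajectory with this point in its omega-limit set converges to it.

*Proof.* Add (5) and (6) with $z'=z^*$. The left side vanishes. The right side is the sum of the nonpositive terms $\mathcal L(y^*,\zeta)-J^*$, $J^*-\mathcal L(y,\zeta^*)$ and $-\frac12y^\top Ly$. This proves 1.

For arbitrary $z'$, averaging the same sum gives $\overline{\mathcal L(y,\zeta')}\le\overline{\mathcal L(y',\zeta)}$. By Jensen's inequality, $\mathcal L(\overline y,\zeta')\le\mathcal L(y',\overline\zeta)$, so $\overline z$ is a saddle point. Taking $y'=\overline y$ in the averaged inequality and using 1 completes the proof of 2.

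If $\boldsymbol\xi$ is constant, then $\zeta=\overline\zeta$ and $\mathcal L(y(t),\zeta)=J^*$. Now (5) with $y'=y(0)$ shows that $y$ is constant. If $y$ is constant, use (6) in the same way. The last claim holds because the distance to an equilibrium is nonincreasing. ∎

**Theorem IV.3** *(Convergence for nonsmooth objectives):* Suppose that $\Phi(y^*,\cdot)$ has a unique maximizer for some optimizer $y^*\in\mathcal C$. This holds if $y^*\in\operatorname{int}\mathcal C$. Then every trajectory of (3) converges to a saddle point, and $y(t)$ converges to an optimizer.

*Proof.* By Lemma IV.1 and part 1 of Lemma IV.2, $\boldsymbol\xi$ is constant along limit trajectories. Part 3 gives convergence. The claim about interior points follows from (4). ∎

## V. Convergence rate

This section bounds the error of each agent's current decision. For $\alpha\in(0,1]$, we say that $f$ is *of class $\alpha$* if $\nabla_xf$ exists and is locally $\alpha$-Hölder in $(x,\xi)$. Every $f$ from Section III is of class $0$.

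For a saddle point $z^*$, let $U_s=\{y:\|y^i-y^{*i}\|\le s\text{ for all }i\}$. Given $R\in(0,1]$, $S\ge2R$ and $H\ge1$, call $z^*$ *$(\alpha,R,S,H)$-regular* if:

- $U_{3R}\subset\mathcal C$;
- the ball $\mathcal B=\{\boldsymbol\xi:\|\boldsymbol\xi-\boldsymbol\xi^*\|\le S\}$ contains the maximizer $\boldsymbol\xi(y)$ of $\Phi(y,\cdot)$ for each $y\in U_R$;
- on $U_{2R}\times\mathcal B$, the function $\Phi$ is $H$-Lipschitz and, if $\alpha>0$, $\nabla_y\Phi$ is $\alpha$-Hölder with constant $H$.

By (4), the first condition makes $\Phi(y,\cdot)$ strongly concave with modulus $\mu=2R/N$ for $y\in U_{2R}$. The maximizers $\boldsymbol\xi(y)$ are therefore bounded on $U_R$. Hence, if $f$ is of class $\alpha$, every saddle point with $y^*\in\operatorname{int}\mathcal C$ is regular for some $R,S,H$.

In this section, $c$ denotes positive constants that depend only on $\alpha,R,S,H,N$ and the graph.

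**Lemma V.1** *(Variation of subgradients):* Let $z^*$ be regular. Take $(y,\boldsymbol\xi),(y',\boldsymbol\xi')\in U_R\times\mathcal B$, $q\in\partial_y\Phi(y,\boldsymbol\xi)$ and $q'\in\partial_y\Phi(y',\boldsymbol\xi')$. With $D=\Phi(y',\boldsymbol\xi)-\Phi(y,\boldsymbol\xi)-\langle q,y'-y\rangle$,
$$
\|q'-q\|^2\le c\,(D+\|\boldsymbol\xi'-\boldsymbol\xi\|^2)^\alpha .
$$

*Proof.* For $\alpha=0$, use $\|q\|,\|q'\|\le H$. For $\alpha>0$, let $p=\nabla_y\Phi(y',\boldsymbol\xi)-q$. The nonnegative function $\Phi(\cdot,\boldsymbol\xi)-\Phi(y,\boldsymbol\xi)-\langle q,\cdot-y\rangle$ has value $D$ and gradient $p$ at $y'$. A step of length $s\le R$ in the direction $-p$ gives
$$
0\le D-s\|p\|+Hs^{1+\alpha}.
$$
If $D\le R^2$, take $s=\sqrt D$, or let $s\to0$ when $D=0$. Otherwise use $\|p\|\le2H$. In both cases $\|p\|\le cD^{\alpha/2}$. Finally, $\|q'-q-p\|\le H\|\boldsymbol\xi'-\boldsymbol\xi\|^\alpha$. ∎

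**Theorem V.2** *(Last-iterate rates):* Let $z^*$ be $(\alpha,R,S,H)$-regular and let $\|z(0)-z^*\|\le R$. With $\gamma,\sigma$ from (1), for all $t\ge1$ and all agents $i,j$,
$$
\|\dot z(t)\|+\|y^i(t)-y^j(t)\|\le c\,t^{-\gamma},\qquad J(x^i(t))-J^*\le c\,t^{-\sigma}.
$$
Consequently, if $f$ is of class $\alpha$, these quantities are $O(t^{-\gamma})$ and $O(t^{-\sigma})$ along every trajectory whose limit has $y\in\operatorname{int}\mathcal C$, whatever its initial condition.

*Proof.* The last claim follows by taking $z^*$ to be the limit and shifting time.

For the first claim, we may assume $\alpha\le1/2$. Indeed, regularity passes to smaller exponents with $2H$ in place of $H$, and $\gamma=\sigma=1$ at $\alpha=1/2$. Thus $2\gamma=1/(1-\alpha)\le2$.

Replace the component of $w^*$ in $\ker L$ by that of $w(0)$. This preserves the hypotheses and puts $\tilde w=w-w^*$ in the range of $L$ at all times.

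The trajectory stays within distance $R$ of $z^*$, so the normal cone in (3) is trivial. Set
$$
q=-\dot y-Lw-Ly\in\partial_y\Phi(y,\boldsymbol\xi),\qquad q^*=-Lw^*,\qquad v=\|\dot z\|.
$$
The function $v$ is nonincreasing, and $v\le c$.

We twice use the following fact, proved by iterating the inequality for $T^p\phi(T)$. If $0\le\phi\le c$, then
$$
\phi(2T)\le2^{-p-1}\phi(T)+cT^{-p}\ \text{ for all }T\ge c\quad\Longrightarrow\quad\phi(t)\le ct^{-p}. \tag{7}
$$

*Dissipation of increments.* Fix $h>0$. A prime denotes evaluation at $t+h$, and $\Delta z=z'-z$. With $D$ as in Lemma V.1,
$$
\begin{aligned}
\Phi(y',\boldsymbol\xi)-\Phi(y,\boldsymbol\xi)&=\langle q,\Delta y\rangle+D,\\
\Phi(y,\boldsymbol\xi')-\Phi(y',\boldsymbol\xi')&\ge-\langle q',\Delta y\rangle,\\
\Phi(y,\boldsymbol\xi)-\Phi(y,\boldsymbol\xi')&\ge-\langle\dot{\boldsymbol\xi},\Delta\boldsymbol\xi\rangle+\tfrac\mu2\|\Delta\boldsymbol\xi\|^2,\\
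\Phi(y',\boldsymbol\xi')-\Phi(y',\boldsymbol\xi)&\ge\langle\dot{\boldsymbol\xi}{}',\Delta\boldsymbol\xi\rangle+\tfrac\mu2\|\Delta\boldsymbol\xi\|^2 .
\end{aligned}
$$
Adding these and using (3) gives
$$
\frac{d}{dt}\frac12\|\Delta z\|^2\le-D-\mu\|\Delta\boldsymbol\xi\|^2-\Delta y^\top L\Delta y .
$$
Hence
$$
\int_T^\infty\big(D+\|\Delta\boldsymbol\xi\|^2+\|L\Delta y\|^2\big)\le ch^2v(T)^2. \tag{8}
$$
Dividing by $h^2$ and applying Fatou's lemma as $h\to0$,
$$
\int_T^\infty\big(\|\dot{\boldsymbol\xi}\|^2+\|L\dot y\|^2\big)\le cv(T)^2. \tag{9}
$$

*Balance of the Lagrangian.* Apply (5) at time $t+h$ with comparison point $y(t)$, and (6) at time $t$ with comparison point $\zeta(t+h)$. Their sum is $\mathcal L(z')-\mathcal L(z)\le-\langle\dot y',\Delta y\rangle+\langle\dot\zeta,\Delta\zeta\rangle$. Dividing by $h$ and letting $h\to0$ gives the first bound below, almost everywhere. The second follows from (5) and (6) with comparison point $z^*$:
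$$
\frac d{dt}\mathcal L(z)\le-\|\dot y\|^2+\|\dot\zeta\|^2,\qquad|\mathcal L(z)-J^*|\le Rv. \tag{10}
$$
Write $V=v(T)$. Integrating (10) and using (9),
$$
Tv(2T)^2\le\int_T^{2T}v^2\le2RV+cV^2+2\int_T^{2T}\|\dot w\|^2. \tag{11}
$$

*Bound on the speed.* We have $L\Delta w=-\Delta\dot y-\Delta\dot w-\Delta q$, and $\Delta w$ lies in the range of $L$. So Lemma V.1, Hölder's inequality and (8) give
$$
\int_T^{2T}\|\Delta w\|^2\le cTV^2+cT^{1-\alpha}(hV)^{2\alpha}.
$$
Taylor's formula reads $\dot w(t)=\Delta w(t)/h-\int_0^h(1-s/h)L\dot y(t+s)\,ds$. By Minkowski's inequality and (9),
$$
\int_T^{2T}\|\dot w\|^2\le\frac2{h^2}\int_T^{2T}\|\Delta w\|^2+ch^2V^2 .
$$
Substitute both bounds in (11) with $h^2=\kappa T$, where $0<\kappa\le1$:
$$
v(2T)^2\le c\Big(\kappa+\frac1{\kappa T}\Big)V^2+\frac{cV}T+\frac{c\,\kappa^{\alpha-1}V^{2\alpha}}T .
$$
Fix $\kappa$ small, and then take $T$ large, so that the first term is at most $V^2/16$. By Young's inequality, the other two sum to at most $V^2/16+cT^{-2\gamma}$. Now (7) gives $v(t)\le ct^{-\gamma}$. The disagreement bound follows from $\|y^i-y^j\|\le c\|Ly\|\le cv$.

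*An auxiliary gap.* Define the convex function
$$
G(y)=F(y)+w^{*\top}Ly+\tfrac12y^\top Ly-J^* .
$$
For $y\in U_R$, strong concavity gives
$$
c\ge G(y)\ge\tfrac\mu2\|\boldsymbol\xi(y)-\boldsymbol\xi^*\|^2+\big[\Phi(y,\boldsymbol\xi^*)-J^*-\langle q^*,y-y^*\rangle\big]\ge0 .
$$
It also gives $\frac\mu2\|\boldsymbol\xi-\boldsymbol\xi(y)\|^2\le F(y)-\Phi(y,\boldsymbol\xi)$. Apply Lemma V.1 with base point $(y^*,\boldsymbol\xi^*)$. For all $(y,\boldsymbol\xi)\in U_R\times\mathcal B$ and $q\in\partial_y\Phi(y,\boldsymbol\xi)$, we obtain
$$
\|q-q^*\|^2\le c\big(G(y)+F(y)-\Phi(y,\boldsymbol\xi)\big)^\alpha. \tag{12}
$$

Along the trajectory, let $g=G(y)$ and $e=F(y)-\Phi(y,\boldsymbol\xi)$. Then $0\le e\le\|\dot{\boldsymbol\xi}\|^2/(2\mu)$, and
$$
\mathcal L(z)-J^*=g-e+\langle\tilde w,\dot w\rangle. \tag{13}
$$
By (5), for each $y^\circ\in U_R$,
$$
\langle\dot y,y-y^\circ\rangle\le G(y^\circ)-g+e+\langle\tilde w,Ly^\circ-\dot w\rangle. \tag{14}
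$$
Integrating with $y^\circ=y^*$ and using (9) shows that $\int_0^\infty g\le c$.

*From averages to the last iterate.* Fix $T\ge2$. Now let $V=cT^{-\gamma}$ be an upper bound for $v(T/2)$, and set
$$
W=V+\sup_{[T/2,T]}\|\tilde w\|,\qquad h=\min\{W/V,\,T/2\}.
$$
For $t\in[T/2,T)$, put $\tau=T-t$. Let $g_{\rm av}(t)$ and $w_{\rm av}(t)$ be the averages of $g$ and $\tilde w$ over $[t,T]$.

Integrate (14) over $[t,T]$ with $y^\circ=y(t)$. The left side has nonnegative integral, so by (9),
$$
\dot g_{\rm av}=\frac{g_{\rm av}-g}\tau\le\frac{cW^2}{\tau^2}+\Big\langle\frac{w_{\rm av}}\tau,\dot w\Big\rangle .
$$
The derivative of $w_{\rm av}/\tau$ is $(2w_{\rm av}-\tilde w)/\tau^2$, whose norm is at most $3W/\tau^2$. If $h<T/2$, integration by parts over $[T/2,T-h]$ therefore gives $g_{\rm av}(T-h)\le g_{\rm av}(T/2)+cW^2/h$, and $W^2/h=WV$. Since $g_{\rm av}(T/2)\le c/T$, for either value of $h$ we have
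$$
g_{\rm av}(T-h)\le c/T+cWV .
$$
By (10), $\mathcal L(z(T))\le\mathcal L(z(s))+hV^2$ for $s\in[T-h,T]$. Averaging in $s$ and using (13) yields
$$
g(T)\le c/T+cWV .
$$

Let $\Gamma(T)=\sup_{t\ge T}g(t)$. From $L\tilde w=-\dot y-\dot w-(q-q^*)$ and (12),
$$
W\le cV+c\big(\Gamma(T/2)+V^2\big)^{\alpha/2}.
$$
Young's inequality now gives
$$
g(T)\le\tfrac14\Gamma(T/2)+c/T+cV^{2/(2-\alpha)}\le\tfrac14\Gamma(T/2)+cT^{-\sigma}.
$$
The right side is nonincreasing in $T$, so it also bounds $\Gamma(T)$. By (7), $g(t)\le ct^{-\sigma}$.

*Cost of an agent's decision.* Let $y^\circ=\mathbf 1_n\otimes y^i(t)\in U_R$ and $q^\circ\in\partial_y\Phi(y^\circ,\boldsymbol\xi(y^\circ))$. Since $Ly^\circ=0$, we have $q^\circ-q^*\in\partial G(y^\circ)$. By (12) and the disagreement bound,
$$
G(y^\circ)\le g(t)+cG(y^\circ)^{\alpha/2}t^{-\gamma}\le g(t)+\tfrac12G(y^\circ)+ct^{-2\gamma/(2-\alpha)}.
$$
As $J(x^i(t))-J^*\le G(y^\circ)$, the proof is complete. ∎

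**Remark V.3** *(Out-of-sample guarantee at finite time):* On the event that the true distribution $\mathbb P$ lies in the ambiguity ball, Theorem V.2 gives $\mathbb E_{\mathbb P}[f(x^i(t),\xi)]\le J^*+ct^{-\sigma}$ simultaneously for all agents and all $t\ge1$. •

## VI. Objective functions that attain the rates

We show that neither exponent in Theorem V.2 can be increased. This is a worst-case statement about the dynamics (3), and the instance depends on the time horizon.

**Theorem VI.1** *(Matching lower bounds):* For each $\alpha\in[0,1]$ there are $S,H,c>0$ with the following property. For every large $T$, each of the inequalities
$$
\|x^1(T)-x^2(T)\|\ge cT^{-\gamma},\qquad J(x^1(T))-J^*\ge cT^{-\sigma}
$$
holds for some instance and some trajectory starting within $1/3$ of an $(\alpha,1/3,S,H)$-regular saddle point. The instances have $n=N=2$, one edge of unit weight, $\mathcal C=(\mathbb R^d\times\mathbb R_{\ge0})^2$, and a continuously differentiable convex-concave $f$.

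*Proof.* We give two constructions from a common kernel.

*The kernel.* The function $\psi_0(u,s)=\min_{|p|\le1}(|u-p|+ps)$ is convex-concave and Lipschitz. It equals $us$ on $[-1,1]^2$, $|u+1|-s$ for $s\ge1$, and $|u-1|+s$ for $s\le-1$. Let $\psi$ be its convolution with the uniform density on $[-\frac12,\frac12]^2$. Then $\psi$ is convex-concave, $\nabla\psi$ is bounded and Lipschitz, and
$$
\psi(u,s)=\begin{cases}us,&|u|,|s|\le\frac12,\\ u+1-s,&u\ge-\frac12,\ s\ge\frac32,\\ 1-u+(u-\frac12)_+^2+s,&u\le\frac32,\ s\le-\frac32.\end{cases}
$$
For $r\in(0,1]$, let $\psi_r(u,s)=r^{1+\alpha}\psi(u/r,s/r)$. Its gradient has size $O(r^\alpha)$ and Lipschitz constant $O(r^{\alpha-1})$, so it is $\alpha$-Hölder uniformly in $r$.

In both constructions, $\lambda^*=1$, and the samples, $\nabla f$ and its Hölder constant are uniformly bounded. This gives regularity with $R=1/3$ and fixed $S,H$.

*A weakly damped oscillation.* Let $\alpha<1$. The idea is to tie the two agents stiffly to two nearly parallel lines. Set
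$$
r_1=r,\quad r_2=r^{1/(2-\alpha)},\quad\mathbf m=(r_1^{\alpha-1};r_2^{\alpha-1}),\quad\delta=1/\|\mathbf m\|,
$$
so that $r^{1-\alpha}/\sqrt2\le\delta\le r^{1-\alpha}$. Let $a_1=(\delta;1)$, $a_2=(\delta;-1)$ and $\theta=(4-r_1^{2\alpha}-r_2^{2\alpha})^{1/2}\in[\sqrt2,2]$. For $x\in\mathbb R^2$ and $\xi=(\xi_0;s_1;s_2)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, define
$$
f(x,\xi)=\theta\xi_0+\sum_{k,j=1}^2\Big[\psi_{r_j}(a_k^\top x,s_{kj})-\tfrac12r_j^\alpha a_k^\top x\Big].
$$

Let $\xi^{*i}$ have $\xi_0=0$, $s_i=0$, and $s_k=(2;2)$ for $k\ne i$. Suppose $|a_1^\top x|,|a_2^\top x|\le r/2$, $|s_{ij}|\le r_j/2$, and $s_{kj}\ge3/2$ for $k\neq i$. Then
$$
f(x,\xi)=(a_i^\top x)\,\mathbf m^\top s_i+(-1)^i(r_1^\alpha+r_2^\alpha)x_2+\ell_i(\xi), \tag{15}
$$
where $\ell_i$ is affine, does not depend on $s_i$, and has $\|\nabla\ell_i\|=2$.

Take $\epsilon=1$ and $\hat\xi^i=\xi^{*i}-\nabla\ell_i/2$. A saddle point $z^*$ is given by $x^i=0$, $\lambda^i=1$, $\nu=0$, $\xi^i=\xi^{*i}$, and any $\eta^*$ with $\eta^{*1}-\eta^{*2}=(0;(r_1^\alpha+r_2^\alpha)/2)$.

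Let $A=r/(40\delta)\le\sqrt2/40$ and
$$
X=A\cos2\delta t,\quad E=2A\sin2\delta t,\quad Y=\delta X-4\delta^2E,\quad P=E+2\delta X .
$$
Define a curve $\check z(t)$ that agrees with $z^*$ except in the following variables of agent $i$:
$$
x^i=(X;(-1)^iY),\qquad\eta^i=\eta^{*i}+(0;(-1)^iE/2),\qquad s_i=2\delta^2P\,\mathbf m .
$$
Here $|a_k^\top x^i|\le10\delta A=r/4$ and $\|s_i\|\le8\delta A=r/5$, so (15) applies. Up to sign, the defects of $\check z$ in the equations for $x^i_1$, $x^i_2$, $\eta^i_2$, $s_i$ and $\lambda^i$ are
$$
2\delta^2X,\qquad\dot Y-8\delta^2E,\qquad8\delta^2E,\qquad2\delta^2(\dot P+2\delta X)\mathbf m,\qquad2\delta^2P^2 .
$$
The other equations hold exactly. The total defect is thus at most $c_0A\delta^2$ for an absolute constant $c_0$.

Let $z$ be the trajectory with $z(0)=\check z(0)$. Then $\|z(0)-z^*\|\le6A<1/3$. Monotonicity of the operator in (3) gives $\|z(t)-\check z(t)\|\le c_0A\delta^2t$. Choose $r$ so that $\delta^2=1/(20c_0T)$. The error is then at most $A/10$ on $[0,2T]$, and $r$ is of order $T^{-1/(2(1-\alpha))}$.

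For large $T$, the interval $[T,2T]$ contains a subinterval on which $2\delta t$ runs through $[-\pi/4,\pi/4]$ modulo $2\pi$. Its length is less than $1/\delta$. On it, $x^1_1\ge A/2$, and $\eta^2_2$ increases by more than $A$. Since $\dot\eta^2=x^2-x^1$, some $t_0$ in this subinterval satisfies
$$
\|x^1(t_0)-x^2(t_0)\|\ge\delta A=r/40,\qquad\max_k|a_k^\top x^1(t_0)|\ge r/80 .
$$

Scale $x^1(t_0)$ toward the minimizer $0$ to get a point $x$ with $\max_k|a_k^\top x|=r/80$. By convexity, this does not increase $J$. For a maximizing index $k$, modify $\xi^{*k}$ by setting $s_{k2}=\tau$ and $\xi_0=-\tau^2$, where $|\tau|=r_2/320$ and $\tau a_k^\top x>0$. The squared distance to $\hat\xi^k$ changes by $\tau^2(1-\theta+\tau^2)\le0$. So (2) and (15), with $r_2^{\alpha-1}r=r_2$, give
$$
J(x^1(t_0))-J^*\ge\tfrac12\big(r_2|\tau|/80-\theta\tau^2\big)\ge\tau^2=(r_2/320)^2 .
$$
Restarting the trajectory at time $t_0-T$ yields lower bounds at time $T$ of orders $T^{-1/(2(1-\alpha))}$ and $T^{-1/((1-\alpha)(2-\alpha))}$.

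*A slow drift.* It remains to obtain order $1/T$ for every $\alpha$. Let $d=m=1$, $\beta=1/(8T)$, $f(x,\xi)=\psi(x,\xi)-\beta x$, $\epsilon=1/2$ and $\hat\xi^1=-\hat\xi^2=5/2$. The variables $\xi^1=-\xi^2=2$, $\lambda^i=1$ and $\nu=0$ remain at rest. Put $u_i=x^i-\frac12$ and $E=\eta^1-\eta^2+\frac12$. For $|u_i|\le1$, the remaining equations are
$$
\dot u_1=\tfrac\beta2-E-(u_1-u_2),\quad\dot u_2=\tfrac\beta2-(u_2)_++E+(u_1-u_2),\quad\dot E=2(u_1-u_2).
$$
The equilibrium is $u_1=u_2=\beta$, $E=\beta/2$. Start from $u_1=u_2=-\beta t_1/2$ and $E=0$, where $0\le t_1\le2T$. For large $T$, this is within $1/3$ of a saddle point. The agents move together at speed $\beta/2$ until they reach $u_1=u_2=0$ at time $t_1$.

After that time, the solution is $\beta$ times a fixed function of $t-t_1$. It cannot have $u_1=u_2$ throughout $[t_1,t_1+1]$, since that would force both $u_2=\beta(t-t_1)/2$ and $(u_2)_+=0$. So $|u_1-u_2|\ge c\beta$ at time $t_1+t_2$, for fixed $c>0$ and $t_2\in(0,1]$. Choosing $t_1=T-t_2$ gives the disagreement bound.

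For the cost, choose $t_1=2T$, so that $x^1(T)=7/16$. Taking $\lambda=1$ in the definition of $J$ and using (2) gives $J(x)=\frac12(f(x,2)+f(x,-2))$. This function has slope $-\beta$ on $[-\frac12,\frac12]$. Hence $J(x^1(T))-J^*\ge\beta/16$. ∎

## VII. Objective functions for which interiority can be dropped

We now revisit the three classes of objectives in [1, Section VII], without assuming an interior saddle point.

### A. Convex-concave functions

The next result identifies exactly when convergence fails.

**Theorem VII.1** *(Necessary and sufficient condition for convergence):* Let $f$ be continuously differentiable and convex-concave, and let $\mathcal C=(\mathbb R^d\times\mathbb R_{\ge0})^n$. Some trajectory of (3) fails to converge to a saddle point if and only if all of the following hold:

- (a) $J^*(\epsilon')=J^*(\epsilon)$ for some $\epsilon'\in(0,\epsilon)$;
- (b) $N_1=\dots=N_n$;
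- (c) there are a point $(x^\circ,\xi^\circ)$, unit vectors $u,u'$ and $\omega>0$ such that $\nabla f(x^\circ+su,\xi^\circ+s'u')=\omega\,(s'u;\,su')$ for all sufficiently small $|s|,|s'|$.

*Proof.* Both directions use the following observation. Suppose $f(x^\circ,\cdot)$ has maximum value $J^*$, attained on the convex set $M$. For each vector $p$, the function
$$
\xi\mapsto\langle\nabla_xf(x^\circ,\xi),p\rangle=\lim_{s\downarrow0}\frac{f(x^\circ+sp,\xi)-J^*}s
$$
is concave on $M$. Replacing $p$ by $-p$ shows that it is affine. So $\nabla_xf(x^\circ,\xi)=B\xi+\beta$ on $M$, and we may take the range of $B^\top$ inside $\mathcal V=\operatorname{span}(M-M)$. The convex-concave function
$$
D(x,\xi)=f(x,\xi)-J^*-\langle x-x^\circ,B\xi+\beta\rangle
$$
is then nonnegative on $\mathbb R^d\times M$.

*Necessity of (a).* By Lemma IV.2, there is a limit trajectory with $y=\mathbf 1_n\otimes(x;\lambda)$ and nonconstant $\boldsymbol\xi$. Its mean is a saddle point, so $\overline\lambda=0$ by Theorem IV.3. Hence $\lambda\equiv0$.

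Summing the equations for the $\lambda^i$ gives $b(\boldsymbol\xi(t))\le\epsilon^2$. Since $\boldsymbol\xi$ is nonconstant and almost periodic, $b(\overline{\boldsymbol\xi})<\epsilon^2$. The saddle property gives $\frac1N\sum_kf(x',\overline{\xi^k})\ge J^*$ for all $x'$. By (2), (a) holds for any positive $\epsilon'<\epsilon$ with $\epsilon'^2\ge b(\overline{\boldsymbol\xi})$.

*Necessity of (b).* Put $x^\circ=\overline x$, so that $\sup f(x^\circ,\cdot)=F(\overline y)=J^*$. By part 1 of Lemma IV.2, each $\xi^k(t)$ lies in $M$. For $\xi'\in M$, part 2 with $\boldsymbol\xi'=(\xi';\dots;\xi')$ gives $\overline{D(x,\xi')}\le0$. Thus $D(x(t),\cdot)=0$ on $M$ for all $t$, and so $\nabla_xD(x(t),\xi')=0$.

The vector
$$
\nabla_\xi D(x,\xi^k)=N\dot\xi^k-B^\top(x-x^\circ)
$$
lies in $\mathcal V$. It is also orthogonal to $\mathcal V$, because $D(x(t),\cdot)$ vanishes on $M$. It is therefore zero, and (3) becomes
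$$
N\dot\xi^k=B^\top(x-x^\circ),\qquad\dot x=-\frac1N\sum_{k\in\mathcal K_i}(B\xi^k+\beta)-c_i, \tag{16}
$$
with constant vectors $c_i$ that sum to zero. Hence $\ddot x=-N_iN^{-2}BB^\top(x-x^\circ)$ for every $i$. As $\boldsymbol\xi$ is nonconstant, $BB^\top(x-x^\circ)\not\equiv0$, and (b) follows.

*Necessity of (c).* The concave function $D(x(t),\cdot)$ has a critical point at which it vanishes, so it is nonpositive. By convexity, $D\le0$ on $X\times\mathbb R^m$, where $X$ is the convex hull of the range of $x$. Since also $D\ge0$ on $\mathbb R^d\times M$, we get $\nabla D=0$ on $X\times M$.

By the equation for $\ddot x$, the span of $X-x^\circ$ is invariant under $BB^\top$, and it is not annihilated by this matrix. It thus contains a unit eigenvector $u$ with eigenvalue $\omega^2$, $\omega>0$. Set $u'=B^\top u/\omega$.

Let $\xi^\circ$ be the mean of the curve $\frac1N\sum_k\xi^k(t)\in M$. By (16), the velocities of this curve span a space containing $u'$. Summing the second equation of (16) over $i$ and taking means gives $B\xi^\circ+\beta=0$. Since means lie in relative interiors, $(x^\circ+su,\xi^\circ+s'u')\in X\times M$ for small $s,s'$. At these points, $\nabla D=0$ is exactly (c).

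*Sufficiency.* Every optimizer satisfies $J^*(\epsilon')\le J^*(\epsilon)-\lambda^*(\epsilon^2-\epsilon'^2)$, so (a) forces $\lambda^*=0$. By (c), $(x^\circ,\xi^\circ)$ is a saddle point of $f$. Hence $J^*=\inf_x\sup_\xi f=f(x^\circ,\xi^\circ)$, and $y^*=\mathbf 1_n\otimes(x^\circ;0)$ is an optimizer for both radii.

Lemma IV.1 gives a saddle point $(y^*,w^*,\boldsymbol\xi^*)$ for radius $\epsilon'$, with all $\xi^{*k}\in M$. For radius $\epsilon$, the same point satisfies $\partial\mathcal L/\partial\lambda^i\ge(\epsilon^2-\epsilon'^2)/n>0$ for every $i$.

By (c), $\xi^\circ+s'u'\in M$ for small $s'$, $B\xi^\circ+\beta=0$ and $Bu'=\omega u$. For small $s$,
$$
s\langle u,B\xi+\beta\rangle\le f(x^\circ+su,\xi)-J^*\le\omega s\langle u',\xi-\xi^\circ\rangle .
$$
The left inequality holds for $\xi\in M$ because $D\ge0$. The right one holds for all $\xi$, by concavity and (c). Using both signs of $s$ shows that both are equalities on $M$. Equality in these global bounds determines the gradient:
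$$
\nabla f(x^\circ+su,\xi)=(B\xi+\beta;\ \omega su')\quad\text{for }\xi\in M .
$$

Fix a small $\vartheta>0$. Take a nonzero solution of $n\dot s=-\omega s'$, $N\dot s'=\omega s$, with amplitude small relative to $\vartheta$. Set
$$
x^i=x^\circ+su,\quad\lambda^i=0,\quad\eta=(1-\vartheta)\eta^*,\quad\nu=\nu^*,\quad\xi^k=(1-\vartheta)\xi^{*k}+\vartheta\xi^\circ+s'u' .
$$
Each $\xi^k$ stays in $M$, and $\partial\mathcal L/\partial\lambda^i$ stays positive. By (b) and the gradient formula, this curve solves (3). It is periodic and nonconstant. ∎

**Remark VII.2** *(Consequences):* Take $f(x,\xi)=x\xi$ and scalar samples with zero mean. Then $J(x)=\epsilon|x|$, so (a) and (c) hold. All trajectories converge precisely when the agents do not all hold the same number of samples.

For general $f$, optimal multipliers $\lambda,\lambda'$ for radii $\epsilon<\epsilon'$ satisfy $\lambda'\le\lambda$, as one sees by adding the two optimality inequalities. So at most one radius has both interior and boundary optimizers. At every other radius covered by [1, Corollary VII.2], the rates of Theorem V.2 hold along all trajectories. •

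### B. Convex-convex functions

*1) Quadratic objectives:* Here interiority is automatic for generic data.

**Corollary VII.3** *(Convergence for quadratic objectives):* Let $f(x,\xi)=\xi^\top Q\xi+x^\top K\xi+\ell(x)$, with $Q$ positive definite and $\ell$ convex. Let $\mathcal C=\{y:\lambda^i\ge\lambda_{\max}(Q)\text{ for all }i\}$. Suppose an optimizer exists and, for some eigenvector $u$ of $\lambda_{\max}(Q)$, the numbers $u^\top\hat\xi^k$ are not all equal. Then every trajectory converges, at the rates of Theorem V.2.

*Proof.* For $\lambda=\lambda_{\max}(Q)$, the map $s\mapsto f(x,su)-\lambda\|su-\hat\xi^k\|^2$ is affine with slope $x^\top Ku+2\lambda u^\top\hat\xi^k$. This slope is nonzero for some $k$. So $F(\mathbf 1_n\otimes(x;\lambda))=\infty$ for all $\lambda\le\lambda_{\max}(Q)$, and every optimizer is interior. ∎

*2) Least squares:* Let $d=m$, $a>0$ and $f(x,\xi)=a(\xi_m-(\xi_{1:m-1};1)^\top x)^2$. Put $\rho(x)=a(1+\|x_{1:m-1}\|^2)$ and $\mathcal C=\{y:\lambda^i\ge\rho(x^i)\text{ for all }i\}$.

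**Theorem VII.4** *(Unconditional convergence for least squares):* For every dataset and every $\epsilon>0$, each trajectory of (3) converges to a saddle point, and $y(t)$ converges to an optimizer. If no $x$ fits all samples exactly, disagreement and suboptimality are $O(1/t)$.

*Proof.* The largest eigenvalue of $\nabla_{\xi\xi}f$ is $2\rho(x)$. So $\Phi(y,\cdot)$ is concave for $y\in\mathcal C$, and $F=\infty$ outside $\mathcal C$. On $\mathcal C\cap\ker L$, the lower semicontinuous function $F$ is at least $\lambda\epsilon^2+\frac1N\sum_kf(x,\hat\xi^k)$, which is coercive there. Hence Assumption III.1 holds.

Take a limit trajectory, with $y=\mathbf 1_n\otimes(x;\lambda)$. If $\overline\lambda>\rho(\overline x)$, Theorem IV.3 applies. Otherwise, the left side of
$$
\lambda-\rho(\overline x)-\nabla\rho(\overline x)^\top(x-\overline x)\ge a\|x_{1:m-1}-\overline x_{1:m-1}\|^2
$$
has zero mean. Both sides then vanish, so $x_{1:m-1}$ and $\lambda$ are constant.

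By Lemma IV.2, $y(t)$ minimizes $\Phi(\cdot,\overline{\boldsymbol\xi})$ over $\mathcal C\cap\ker L$. This function is strictly convex in $x_m$, so $x_m$ is constant as well. Part 3 of the lemma gives convergence.

Finally, let $\lambda=\rho(x)$. Along the line $\xi=\hat\xi^k+s(-x_{1:m-1};1)$, the function $f(x,\xi)-\lambda\|\xi-\hat\xi^k\|^2$ is affine in $s$. Its slope is a nonzero multiple of the $k$th residual. So a boundary optimizer fits all samples. If no exact fit exists, the limit is interior and Theorem V.2 applies with $\alpha=1$. ∎

**Remark VII.5** *(The boundary case occurs with few samples):* Let $\mathcal E(x)$ be the empirical cost. Then $\sqrt J=\sqrt{\mathcal E}+\epsilon\sqrt\rho$ [4]. If exact fits exist, $\sqrt{\mathcal E}$ grows at least linearly with the distance to them, whereas $\sqrt\rho$ is Lipschitz. For small $\epsilon$, every optimizer is therefore an exact fit, with $\lambda^*=\rho(x^*)$. For generic data with $N\le m$ and small $\epsilon$, Theorem VII.4 thus applies while [1, Corollary VII.6] does not. •

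## VIII. Conclusions

We have extended the convergence theorem of [1] to nonsmooth objectives and found its exact worst-case rates for every Hölder exponent. We have also characterized convergence for continuously differentiable convex-concave objectives and proved it without conditions for least squares. Rates at boundary limits remain open, as does a nonsmooth version of Theorem VII.1. We also do not know whether a single instance attains the rates of Theorem VI.1 along an unbounded sequence of times.
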